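# Observational equivalence and matching are undecidable in simple nominal type theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheney's nominal type theory adds name-abstraction types to LF and keeps βη-equality decidable. In the simply typed λ-calculus two harder problems are also decidable: observational equivalence (Padovani) and higher-order matching (Stirling). We show that neither result survives the addition of name-abstraction, and we find the exact order at which each fails, counting atomic types as order one. With one base type, one name type and two constants of base type, observational equivalence of closed terms is decidable up to order five and undecidable at order six. Matching is undecidable over the same signature for unknowns of order five, and decidable up to order four over every finite simply typed signature. The lower bounds use no dependent types, recursion or name comparison. They follow from Loader's theorem on finitary PCF, because the typing rule for concretion forces continuations to be used in a well-bracketed way.

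## 1. Introduction

Cheney's dependent nominal type theory [4] extends LF with names $\mathsf a$, name-abstractions $\langle\mathsf a\rangle M$ and concretions $M@\mathsf a$. A concretion requires $\mathsf a$ to be fresh for $M$. This is enforced by *context restriction*: $M$ is typed after deleting $\mathsf a$ and every variable declared later than $\mathsf a$. Cheney proves that canonical forms exist and that βη-equality and typechecking are decidable. For the simply typed fragment [3], normalization follows by reading name-abstractions as ordinary functions. One might therefore expect restriction to have no effect on decidability.

There are two natural ways to strengthen a decision procedure for equality. We can replace βη-equality by *observational equivalence*, which identifies terms that no program can tell apart. Or we can allow unknowns on one side of an equation, which gives *matching*. Dependent types already make matching undecidable [6], so the informative case is that of simple types. Without names, both problems are then decidable at every order [15, 20]. This article shows that restriction makes both undecidable.

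**Example.** Church Booleans have type $o\to o\to o$, and their two arguments can be viewed as continuations. This encoding admits terms such as

$$\mathit{catch}=\lambda f.\,\lambda y\,z.\;f\,(\lambda y'z'.\,y)\;z\;z .$$

If $f$ evaluates its argument, control jumps to the outer continuation $y$. Thus *catch* tests whether $f$ is strict, which no PCF program can do. Now put a name-abstraction in front of the type:

$$\mathbb B=\langle\alpha\rangle(o\to o\to o).$$

The corresponding term

$$\lambda f.\,\langle\mathsf a\rangle\lambda y\,z.\;f\,(\langle\mathsf b\rangle\lambda y'z'.\,y)\,@\mathsf a\;z\;z$$

is ill-typed. Using the result of $f$ requires a concretion at $\mathsf a$, and this removes $y$ from the scope of the argument of $f$. Conditionals, on the other hand, remain definable. So the types built from $\mathbb B$ behave like those of finitary PCF.

**Contributions.** Let $\Sigma_0$ declare a base type $o$, a name type $\alpha$ and constants $c_0,c_1:o$. We prove the following.

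- Over $\Sigma_0$, observational equivalence of closed terms is undecidable at order six (Theorem 4.6) and decidable up to order five (Theorem 5.10). In particular, no recursively enumerable extension of definitional equality captures it.
- Over every finite simply typed signature containing $\Sigma_0$, matching is undecidable with one unknown of order five, even when every right-hand side is one of two fixed terms (Theorem 4.5). Over every finite simply typed signature it is decidable up to order four (Theorem 5.9).

The positive results do not follow by erasing names, since erasure changes the answers already at these orders (Section 6.1).

**Outline.** Section 2 reviews related work and Section 3 fixes the calculus. Section 4 proves the lower bounds and Section 5 the decidability results. Section 6 compares the calculus with its neighbours, and Section 7 concludes.

## 2. Related work

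Padovani [15] decided observational equivalence for the simply typed λ-calculus with finitely many constants of base type. Fourth-order matching was decided by Padovani [16] and treated with tree automata by Comon and Jurski [5]. Stirling [20] treated all orders. Matching modulo β alone is undecidable, as shown by Loader [13] and recently mechanized by Dudenhefner [7]. Those reductions depend on the absence of η, whereas we work modulo βη.

Nominal unification [21] is decidable, but concerns first-order terms with binders. Pistone and Tranchini [17] proved contextual equivalence undecidable for another refinement of simple types, atomic polymorphism, by reduction from an inhabitation problem. We know of no earlier result on either of our problems for Cheney's calculus.

Our source of undecidability is Loader's theorem on finitary PCF [12]. The idea that a typing discipline on continuations can exclude jumps comes from linear continuation-passing [1]. The closest precedent for Section 4 is the work of Laird [11], who related that discipline to well-bracketed games and obtained a fully abstract translation of PCF into an affine type theory. In our calculus all variables can be duplicated freely. The new observation is that the freshness condition on concretion has the same effect.

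Section 5 uses finite models in the manner of Statman [19], and the reflection and reification maps of Berger and Schwichtenberg [2]. That only boundedly many variables matter to a subterm of a fourth-order solution is also the idea behind [5, 16]. To handle restriction we combine it with Higman's lemma [9] and the saturation method for well-structured systems [8].

## 3. Simple nominal type theory

A *simple signature* $\Sigma$ declares finitely many base types, name types $\alpha$ and constants $c:\tau$. Base types and name types are *atomic*, and $\delta$ ranges over them. The syntax is:

$$
\begin{aligned}
\tau&::=\delta\mid\tau\to\tau'\mid\langle\alpha\rangle\tau\\
M,N&::=c\mid x\mid\mathsf a\mid\lambda x{:}\tau.M\mid M\,N\mid\langle\mathsf a{:}\alpha\rangle M\mid M@\mathsf a\\
\Gamma&::=\cdot\mid\Gamma,x{:}\tau\mid\Gamma\#\mathsf a{:}\alpha
\end{aligned}
$$

Application and concretion associate to the left. Variables and names are together called *identifiers*, and a term is *closed* if it has no free identifiers. A *name context* $\Theta$ contains only names.

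For $\mathsf a$ in $\Gamma$, the restriction $\Gamma\backslash\mathsf a$ deletes $\mathsf a$ and all variables to its right. Other names are kept. The typing rules are those of the simply typed λ-calculus together with:

$$
\frac{\mathsf a{:}\alpha\in\Gamma}{\Gamma\vdash\mathsf a:\alpha}\qquad
\frac{\Gamma\#\mathsf a{:}\alpha\vdash M:\tau}{\Gamma\vdash\langle\mathsf a{:}\alpha\rangle M:\langle\alpha\rangle\tau}\qquad
\frac{\mathsf a{:}\alpha\in\Gamma\qquad\Gamma\backslash\mathsf a\vdash M:\langle\alpha\rangle\tau}{\Gamma\vdash M@\mathsf a:\tau}
$$

Equality $M=N$ is the typed congruence generated by the usual β and η laws, by $(\langle\mathsf a\rangle M)@\mathsf b=M[\mathsf b/\mathsf a]$, and by $\langle\mathsf a\rangle(M@\mathsf a)=M$. This is exactly the system of [4] over a signature with no indexed type families, so our lower bounds apply to that system too.

A *spine* $S$ is a sequence of arguments and concretions. A *canonical form* is a term $\pi.P$, where $\pi$ is a possibly empty prefix of λ-binders and name binders and $P$ is a body. A *body* is a term $g\,S$ of atomic type whose head $g$ is a constant or identifier and whose arguments are canonical. The bodies of these arguments are its *children*. The *height* of a body, or of a canonical form, is the height of the resulting tree of bodies.

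**Theorem 3.1** (Cheney [4]). *Typing is preserved by well-typed substitution and by weak head reduction. Weak head reduction terminates on well-typed terms of base type. Every well-typed term equals a unique canonical form. Typing and equality are decidable.*

The *order* of a type is given by

$$\operatorname{ord}\delta=1,\qquad \operatorname{ord}(\tau\to\tau')=\max(1+\operatorname{ord}\tau,\operatorname{ord}\tau'),\qquad \operatorname{ord}\langle\alpha\rangle\tau=\operatorname{ord}\tau .$$

One could instead count $\langle\alpha\rangle\tau$ as $\alpha\to\tau$. That never lowers an order and does not change the orders of the types in Section 4, so our thresholds hold under both conventions.

A *matching problem* consists of unknowns $X_1{:}\rho_1,\dots,X_m{:}\rho_m$ and finitely many equations $L_j=R_j$. Each $L_j$ is typed in the context of the unknowns, and $R_j$ is closed and of the same type. A *solution* substitutes closed terms for the unknowns so that all the equations hold. The order of the problem is the largest order of the $\rho_i$.

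A simple signature is *flat* if it has a distinguished base type $o$ and all its constants have type $o$. Over a flat signature, an *observer* for $\tau$ is a term $x{:}\tau\#\Theta\vdash P:o$, for any name context $\Theta$. Closed terms $M,N:\tau$ are *observationally equivalent*, written $M\approx N$, if $P[M/x]=P[N/x]$ for all observers $P$. The order of an instance is that of $\tau$.

We need two basic properties. The second adapts Milner's context lemma [14].

**Lemma 3.2** (Thinning). *Let $\Gamma$ be a subsequence of $\Gamma'$ containing the free identifiers of $M$. Then $\Gamma\vdash M:\tau$ if and only if $\Gamma'\vdash M:\tau$.*

*Proof.* By induction on $M$. The only nonstandard case is $N@\mathsf a$. The context $\Gamma\backslash\mathsf a$ consists of those entries of $\Gamma'\backslash\mathsf a$ that lie in $\Gamma$. If $N$ is typed in either restricted context, its free identifiers therefore lie in $\Gamma\backslash\mathsf a$, and the induction hypothesis applies. ∎

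**Lemma 3.3** (Context lemma). *Over a flat signature, $M\approx N$ if and only if $M\,S=N\,S$ for every observer $x\,S$ in which $S$ does not mention $x$.*

*Proof.* Necessity is immediate. For sufficiency, we prove $P[M/x]=P[N/x]$ by induction on the length of the weak head reduction of $P[M/x]$. At each length we treat two cases in turn.

- Suppose $P$ is not of the form $x\,S$. Then either $P$ is a constant and there is nothing to prove, or $P$ has a weak head reduct $P'$. That step is preserved by both substitutions, so the induction hypothesis for $P'$ gives the result.
- Suppose $P$ is $x\,S$, where $S$ may mention $x$. By thinning, $Q=M\,S$ is an observer. It falls under the first case because $M$ is closed, and $Q[M/x]$ is the same term as $P[M/x]$. Hence
$$P[M/x]=Q[N/x]=M\,(S[N/x])=N\,(S[N/x])=P[N/x],$$
where the third equality is the assumption. ∎

## 4. Undecidability

*Finitary PCF* is the simply typed λ-calculus over one base type $\mathsf B$, of order one, with constants $\mathsf{tt},\mathsf{ff},\Omega:\mathsf B$ and a conditional $\mathsf{if}(L,M,N)$ on terms of type $\mathsf B$. Conversion is generated by β and

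$$\mathsf{if}(\mathsf{tt},M,N)=M,\qquad\mathsf{if}(\mathsf{ff},M,N)=N,\qquad\mathsf{if}(\Omega,M,N)=\Omega .$$

Every closed term of type $\mathsf B$ converts to exactly one of the three constants, its *value*. A *system* for an unknown $X:\sigma$ is a finite list of equations

$$X\,A_{i1}\cdots A_{ik}=b_i\qquad(1\le i\le m),$$

where the $A_{ij}$ are closed and $b_i\in\{\mathsf{tt},\mathsf{ff}\}$. A solution is a closed term for $X$ that gives each left-hand side the stated value.

**Theorem 4.1** (Loader [12]). *It is undecidable whether a system has a solution, even when $\sigma$ has order at most four.*

Loader deduces the undecidability of observational equivalence from that of such systems. The order bound is read off from his encoding of string rewriting. Words are encoded at types $\mathsf B\to\dots\to\mathsf B$, of order two. Rules are encoded as functions between such types, of order three. The unknown takes as arguments the encoded initial word, the encoded rules and some Booleans. Constraints written as inequalities $X\vec A\ge b$ are vacuous when $b=\Omega$ and are equations otherwise.

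### 4.1. Soundness of the translation

Fix a simple signature containing $\Sigma_0$, and let $\mathbb B=\langle\alpha\rangle(o\to o\to o)$. Define

$$
\begin{gathered}
\mathsf{tt}^*=\langle\mathsf a\rangle\lambda y\,z.\,y,\qquad
\mathsf{ff}^*=\langle\mathsf a\rangle\lambda y\,z.\,z,\qquad
e_j=\langle\mathsf a\rangle\lambda y\,z.\,c_j\quad(j=0,1),\\
\mathrm{If}(L,M,N)=\langle\mathsf a\rangle\lambda y\,z.\;L@\mathsf a\;(M@\mathsf a\;y\;z)\;(N@\mathsf a\;y\;z),
\end{gathered}
$$

with $\mathsf a,y,z$ fresh. If $L,M,N$ have type $\mathbb B$ in $\Gamma$, then so does $\mathrm{If}(L,M,N)$, because $(\Gamma\#\mathsf a{:}\alpha,y{:}o,z{:}o)\backslash\mathsf a=\Gamma$. By β and η,

$$\mathrm{If}(\mathsf{tt}^*,M,N)=M,\qquad \mathrm{If}(\mathsf{ff}^*,M,N)=N,\qquad \mathrm{If}(e_j,M,N)=e_j.\tag{1}$$

The translation $(-)^*$ sends $\mathsf B$ to $\mathbb B$, $\Omega$ to $e_0$ and $\mathsf{if}$ to $\mathrm{If}$. It preserves arrows, variables, λ-abstractions and applications. Note that $\operatorname{ord}\sigma^*=1+\operatorname{ord}\sigma$.

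**Lemma 4.2** (Soundness). *The translation preserves typing. If a closed PCF term $M:\mathsf B$ has value $v$, then $M^*=v^*$.*

*Proof.* Typing follows by induction on terms. The translation commutes with substitution, so it preserves β. It preserves the other three conversions by (1). ∎

### 4.2. Completeness of the translation

We next show that nominal terms solve no more systems than PCF terms do. We use the following interpretation $M\mapsto\overline M$.

- Every atomic type denotes $\{0,1\}$, and arrows denote full function spaces.
- The type $\langle\alpha\rangle\tau$ denotes the same set as $\tau$. Name-abstraction and concretion are ignored.
- Every name denotes $0$, and every constant denotes the element that returns $0$ on all arguments.

Equal terms have equal interpretations. The terms $\mathsf{tt}^*,\mathsf{ff}^*,\Omega^*$ denote the two projections and the zero function, which are distinct.

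Call $\Gamma$ *regular* if each of its variables has a type of the form $\sigma^*$. It may contain names in any positions. Let $\Gamma^\circ$ be the PCF context formed by its variables. Any restriction of a regular context is regular.

**Lemma 4.3** (Read-back). *Let $\Gamma$ be regular.*

1. *If $\Gamma\vdash N:\sigma^*$ is canonical, there is a PCF term $\Gamma^\circ\vdash M:\sigma$ with $\overline N=\overline{M^*}$.*
2. *If $\Gamma,y{:}o,z{:}o\vdash P:o$ is a body, there is a PCF term $\Gamma^\circ\vdash M:\mathsf B$ with $\overline P=\overline{M^*}\;\overline y\;\overline z$.*

*Both equations hold in every environment.*

*Proof.* By simultaneous induction on the size of $N$ and $P$.

For (1), $N$ has the form $\lambda\vec x.\langle\mathsf a\rangle\lambda y\,z.P$. The extension of $\Gamma$ by $\vec x$ and $\mathsf a$ is regular. Part (2) gives a term $M$ for $P$, and we take $\lambda\vec x.M$.

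For (2), consider the head of $P$. It is not a name, since $P$ has type $o$.

- If it is $y$ or $z$, take $\mathsf{tt}$ or $\mathsf{ff}$ respectively.
- If it is a constant, then $\overline P=0$ and we take $\Omega$.
- Otherwise it is a variable $f:\sigma_1^*\to\dots\to\sigma_k^*\to\mathbb B$ of $\Gamma$, and $P$ has the form
$$f\,N_1\cdots N_k\,@\mathsf b\;P_1\,P_2 .$$
The bodies $P_1,P_2$ are typed in the same context as $P$, so (2) gives terms $M',M''$ for them. The name $\mathsf b$ belongs to $\Gamma$, so it precedes $y$ and $z$. Therefore the $N_j$ are typed in
$$(\Gamma,y{:}o,z{:}o)\backslash\mathsf b=\Gamma\backslash\mathsf b,$$
which is regular. Part (1) gives terms $M_j$ for them, typed in a subcontext of $\Gamma^\circ$. Take $M=\mathsf{if}(f\,M_1\cdots M_k,\,M',\,M'')$. Unfolding $\mathrm{If}$ gives the required equation. ∎

**Proposition 4.4** (Completeness). *For a system $X\vec A_i=b_i$ $(1\le i\le m)$, the following are equivalent:*

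1. *It has a solution in finitary PCF.*
2. *The matching problem $X\vec A_i^{\,*}=b_i^*$ $(1\le i\le m)$ has a solution.*
3. *These nominal equations are satisfied by some term typed in a name context.*

*Proof.* Lemma 4.2 gives (1)⇒(2), and (2)⇒(3) is trivial. Given a term as in (3), apply Lemma 4.3 to its canonical form $N$. We obtain a closed PCF term $M$ with $\overline{M^*}=\overline N$. Let $v_i$ be the value of $M\vec A_i$. By Lemma 4.2,

$$\overline{v_i^*}=\overline{M^*\vec A_i^{\,*}}=\overline{N\vec A_i^{\,*}}=\overline{b_i^*}.$$

The three values have distinct interpretations, so $v_i=b_i$. ∎

### 4.3. Matching and observational equivalence

**Theorem 4.5** (Undecidability of matching). *Over any simple signature containing $\Sigma_0$, matching of order at most five is undecidable. This holds with a single unknown $X$ and equations of the forms $X\vec A=\mathsf{tt}^*$ and $X\vec A=\mathsf{ff}^*$, with $\vec A$ closed.*

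*Proof.* Combine Theorem 4.1 and Proposition 4.4. ∎

Observational equivalence needs a further argument. An observer can abort with either $c_0$ or $c_1$ and thereby detect evaluation order, so the translation does not preserve all PCF equivalences. We avoid this by comparing two terms that perform the same tests in the same order.

**Theorem 4.6** (Undecidability of observational equivalence). *Over $\Sigma_0$, observational equivalence at types of order at most six is undecidable.*

*Proof.* Take a system with $X:\sigma$ of order at most four. For a PCF term $K:\mathsf B$, put

$$C_i[K]=\begin{cases}\mathsf{if}(X\vec A_i,\,K,\,\Omega)&\text{if }b_i=\mathsf{tt},\\ \mathsf{if}(X\vec A_i,\,\Omega,\,K)&\text{if }b_i=\mathsf{ff}.\end{cases}$$

For $v\in\{\mathsf{tt},\mathsf{ff}\}$ let $T_v=(\lambda X.\,C_1[\cdots C_m[v]\cdots])^*$. Its type $\sigma^*\to\mathbb B$ has order at most six. We claim that $T_{\mathsf{tt}}\approx T_{\mathsf{ff}}$ exactly when the system has no solution.

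If $M$ is a solution, the observer $x\,M^*@\mathsf a\;c_0\,c_1$ returns $c_0$ on $T_{\mathsf{tt}}$ and $c_1$ on $T_{\mathsf{ff}}$.

Suppose there is no solution. By Lemma 3.3 it suffices to show $T_{\mathsf{tt}}N=T_{\mathsf{ff}}N$ for every $N:\sigma^*$ typed in a name context. In such a context the only canonical forms of type $\mathbb B$ are $\mathsf{tt}^*,\mathsf{ff}^*,e_0,e_1$. By Proposition 4.4 there is a least $i$ with $N\vec A_i^{\,*}\ne b_i^*$. Now use (1). If $N\vec A_i^{\,*}$ is the other Boolean, both $T_vN$ equal $e_0$. If it is $e_j$, both equal $e_j$. ∎

**Corollary 4.7.** *Over $\Sigma_0$, the relation $\approx$ is not recursively enumerable. Each type has finitely many $\approx$-classes, but their number is not computable from the type.*

*Proof.* The complement of $\approx$ is enumerable by listing observers, which gives the first claim.

Interpret $o$ as $\{c_0,c_1\}$ and $\alpha$ as a point, ignoring abstraction and concretion. Every type is finite in this model, and terms with equal interpretations are observationally equivalent.

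Suppose the number $k$ of classes at a type could be computed. Search for $k$ closed terms together with finitely many observers separating them pairwise. Two terms are then equivalent exactly when those observers agree on them, contradicting Theorem 4.6. ∎

## 5. Decidability at lower orders

We now show that both orders are optimal. The plan is to record the relevant behaviour of terms in a finite model, and then compute a height at which all behaviours of fourth-order terms have appeared. Fix a simple signature $\Sigma$. Its constants may have any order.

### 5.1. Finite models

Let $\Lambda$ be the ordinary simply typed λ-calculus with base types $\mathsf{tr}$ and $\mathsf{bit}$ and constants

$$0,1:\mathsf{bit},\qquad \mathit{var}:\mathsf{bit}\to\mathsf{tr},\qquad \mathit{app},\mathit{lam}:\mathsf{tr}\to\mathsf{tr}\to\mathsf{tr},\qquad \dot c:\mathsf{tr}\quad(c\in\Sigma).$$

We use the types $T::=\mathsf{tr}\mid U\to T$ and $U::=\mathsf{bit}\mid T$. No function of such a type returns a bit. Give $\mathsf{bit}$ order zero and $\mathsf{tr}$ order one.

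Define terms ${\uparrow_T}:\mathsf{tr}\to T$ and ${\downarrow_U}:U\to\mathsf{tr}$ by

$$
\begin{gathered}
{\downarrow_{\mathsf{bit}}}=\mathit{var},\qquad {\uparrow_{\mathsf{tr}}}u={\downarrow_{\mathsf{tr}}}u=u,\\
{\uparrow_{U\to T}}\,u=\lambda w.\,{\uparrow_T}(\mathit{app}\;u\;({\downarrow_U}w)),\qquad
{\downarrow_{U\to T}}\,f=\mathit{lam}\;({\downarrow_T}(f\,0_U))\;({\downarrow_T}(f\,1_U)).
\end{gathered}
$$

Here, for a term $i:\mathsf{bit}$, we write $i_{\mathsf{bit}}=i$ and $i_T={\uparrow_T}(\mathit{var}\;i)$.

Translate nominal types by $|\delta|=\mathsf{tr}$, $|\tau\to\tau'|=|\tau|\to|\tau'|$ and $|\langle\alpha\rangle\tau|=\mathsf{bit}\to|\tau|$. This preserves order. A variable $x:\tau$ becomes a variable of type $|\tau|$, and a name becomes a variable of type $\mathsf{bit}$. We call these the *erased types* of the identifiers. On terms, put

$$|c|={\uparrow}\dot c,\qquad|\mathsf a|=\mathit{var}\;\mathsf a,\qquad|\langle\mathsf a\rangle M|=\lambda\mathsf a.|M|,\qquad|M@\mathsf a|=|M|\;\mathsf a,$$

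and preserve the other constructs. This translation commutes with substitution and preserves equality.

A *tree* is a closed term built by $\mathit{app}$ and $\mathit{lam}$ from the leaves $\dot c$, $\mathit{var}\,0$ and $\mathit{var}\,1$.

**Lemma 5.1** (Coding). *For closed $M,N:\tau$, the terms ${\downarrow}|M|$ and ${\downarrow}|N|$ normalize to the same tree if and only if $M=N$.*

*Proof.* We may assume $M$ and $N$ canonical. Choose a bit variable $\hat w$ for each identifier $w$, and define a code on canonical forms and their subterms:

$$
\begin{gathered}
\ulcorner c\urcorner=\dot c,\qquad\ulcorner w\urcorner=\mathit{var}\;\hat w,\qquad
\ulcorner R\,Q\urcorner=\mathit{app}\,\ulcorner R\urcorner\,\ulcorner Q\urcorner,\qquad
\ulcorner R@\mathsf a\urcorner=\mathit{app}\,\ulcorner R\urcorner\,\ulcorner\mathsf a\urcorner,\\
\ulcorner\lambda w.Q\urcorner=\ulcorner\langle w\rangle Q\urcorner=\mathit{lam}\;(\ulcorner Q\urcorner[0/\hat w])\;(\ulcorner Q\urcorner[1/\hat w]).
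\end{gathered}
$$

Let $\theta$ replace each free identifier $w$ of erased type $U$ by $\hat w_U$. A simultaneous induction, unfolding $\uparrow$ and $\downarrow$, gives ${\downarrow}(|Q|\theta)=\ulcorner Q\urcorner$ for canonical $Q$, and $|R|\theta={\uparrow}\ulcorner R\urcorner$ when $R$ is a head followed by a spine with canonical arguments.

It remains to see that, for a given context and type, the code determines the canonical form. At a non-atomic type, the type determines the binder. The two instances $\ulcorner Q\urcorner[0/\hat w]$ and $\ulcorner Q\urcorner[1/\hat w]$ differ precisely at the occurrences of $\hat w$, so they determine $\ulcorner Q\urcorner$. At an atomic type, the leftmost leaf determines the head, whose type determines the shape of the spine. We can then read off the concretion names and the codes of the arguments. In both cases induction finishes the proof. ∎

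Fix $n\ge1$. Let $D$ consist of the trees with at most $n$ leaves and an extra element $\infty$. Interpret $\mathsf{tr}$ by $D$, $\mathsf{bit}$ by $\{0,1\}$ and arrows by full function spaces. Leaves denote themselves. The operations $\mathit{app}$ and $\mathit{lam}$ build a tree, returning $\infty$ if it is too large or if an argument is $\infty$. We write $[\![-]\!]$ for this finite, computable interpretation.

If $M,R$ are closed terms of the same type and the tree of $R$ has at most $n$ leaves, Lemma 5.1 gives

$$M=R\iff[\![{\downarrow}|M|]\!]=[\![{\downarrow}|R|]\!].\tag{2}$$

An element is *definable* if it is the value of a closed term of $\Lambda$. For definable $f,g$ of the same type, write $f\sim g$ if they agree on all complete tuples of definable arguments. At base types this is equality.

**Lemma 5.2** (Congruence). *If $F$ is definable and $f_i\sim g_i$ for all $i$, then $F\vec f\sim F\vec g$.*

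*Proof.* Define a relation $\mathcal R$ on definable elements. At base types it is equality. At function types, $f\,\mathcal R\,g$ means that $u\,\mathcal R\,v$ implies $fu\,\mathcal R\,gv$. By induction on terms, related environments give related values; the values are definable because the environments are. So every definable element is related to itself, and it follows that $\mathcal R$ is contained in $\sim$. Conversely, if $f\sim g$ and $\vec u\,\mathcal R\,\vec v$ are complete tuples, then $f\vec u=f\vec v=g\vec v$. Hence $\sim$ equals $\mathcal R$, which is preserved by application. ∎

A function on a finite product *depends on* a coordinate if changing that coordinate alone can change its value. It is determined by the coordinates on which it depends. Listing those coordinates in some order and discarding the others gives its *table*.

**Lemma 5.3** (Bounded dependence). *Let $t:\mathsf{tr}$ have free variables only of types $\mathsf{bit}$ and $\mathsf{bit}\to\dots\to\mathsf{bit}\to\mathsf{tr}$, with at most $r$ arguments. Then $[\![t]\!]$ depends on at most $n(r+1)$ variables.*

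*Proof.* The normal form of $t$ is built by $\mathit{app}$ and $\mathit{lam}$ from leaves $\dot c$, $\mathit{var}\;i$ and $y\,i_1\cdots i_l$, where $l\le r$ and each bit is a variable or a constant. If there are more than $n$ leaves, the value is always $\infty$. Otherwise at most $n(r+1)$ variables occur. ∎

**Lemma 5.4** (Representatives). *For each type $U$ of order at most three, one can compute a finite set $\operatorname{Rep}(U)$ of closed terms whose values meet every $\sim$-class.*

*Proof.* By induction on order, starting with $\operatorname{Rep}(\mathsf{bit})=\{0,1\}$. Let $U=U_1\to\dots\to U_k\to\mathsf{tr}$ and $E=\prod_j\operatorname{Rep}(U_j)$. By Lemma 5.2, a class is determined by its values on $E$.

Take a smallest η-long normal term $\lambda\vec x.t$ in a given class. The $x_j$ have order at most two, so every variable bound inside $t$ is a bit. Regard a subterm $s:\mathsf{tr}$ of $t$ as a function of $\vec x\in E$ and of these inner bits. Applying Lemma 5.3 to each element of $E$ shows that it depends on at most $n|E|$ bits. So its table, in which we always retain the $E$-coordinate, lies in a computable finite set.

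Suppose $s$ has a proper subterm $s'$ with the same table. In $s'$, simultaneously replace the bits on which it depends by the corresponding bits of $s$, and replace its other free inner bits by $0$. Putting the result in place of $s$ gives a smaller term with the same values on $E$, a contradiction.

Thus no table repeats along a branch. This bounds the depth of $t$, and $U$ bounds the number of arguments and binders at each node. Let $\operatorname{Rep}(U)$ contain all closed η-long normal terms within these bounds. ∎

### 5.2. A computable height bound

The last proof identified bit variables and moved subterms between scopes. Neither operation preserves nominal typing, so we must now keep track of contexts. Our aim is the following.

**Proposition 5.5** (Height bound). *Given $\Sigma$, $n$ and a type $\rho$ of order at most four, one can compute $h$ with the following property. For every name context $\Theta$ and term $\Theta\vdash N:\rho$, there is a canonical $\Theta\vdash N':\rho$ of height at most $h$ such that $[\![\,|N|\,]\!]\eta\sim[\![\,|N'|\,]\!]\eta$ for all assignments $\eta$ of bits to $\Theta$.*

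The prefix of a canonical form of type $\rho$ binds some names and some variables $x_1{:}\rho_1,\dots,x_k{:}\rho_k$ of order at most three. Call these variables *parameters*, and let $E=\prod_j\operatorname{Rep}(|\rho_j|)$. All other identifiers, including all names, are *locals*.

Let $\mathcal T$ be the finite set consisting of the atomic types of $\Sigma$ and all subexpressions of $\rho$ and of the types of constants. A context is *admissible* if it consists of parameters and of locals with types in $\mathcal T$.

The *range* of a local of erased type $U$ is all of $[\![U]\!]$ if $U$ has order at most one, and $\{[\![0_U]\!],[\![1_U]\!]\}$ otherwise. For a body $P$ in an admissible context, its *behaviour* $v_P$ is $[\![\,|P|\,]\!]$, regarded as a function of the parameters, ranging over $E$, and of the locals of the context, each in its range.

**Lemma 5.6** (Small behaviours). *There is a computable $K$ such that every behaviour depends on at most $K$ locals.*

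*Proof.* Let $r$ bound the number of arguments of the erased types from $\mathcal T$. Fix an element of $E$ and substitute it for the parameters. Replace each local $w$ whose erased type $U$ has order greater than one by $\hat w_U$, for a new bit variable $\hat w$. Lemma 5.3 applies to the resulting term. Hence $K=n(r+1)|E|$ suffices. ∎

**Lemma 5.7** (Replacement). *Let $P$ be a body in an admissible context. Its children are typed in admissible contexts. Replacing a child by a body with the same context, type and behaviour preserves the typing and behaviour of $P$.*

*Proof.* Let $\pi.Q$ be an argument of $P$. The context of $Q$ is obtained by some restrictions, followed by appending the identifiers of $\pi$, whose types lie in $\mathcal T$. So it is admissible, and the replacement preserves typing. For the behaviour, consider the head of $P$. Names and variables of order one have no arguments, which leaves two cases.

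- The head is a parameter. Then $\pi.Q$ has order at most two, so $\pi$ binds only names and variables of order one. Their ranges are their entire domains. Thus $v_Q$ determines the value of the argument.
- The head is a constant or a local of order greater than one. Its value is then $[\![{\uparrow}]\!]\,d$ for some $d\in D$, so it uses each argument only through $\downarrow$. Computing ${\downarrow}|\pi.Q|$ evaluates $|Q|$ only with each identifier of $\pi$ set to $0_U$ or $1_U$, for its erased type $U$. These values lie in the ranges, so $v_Q$ determines the result. ∎

A *configuration* is a triple $(\Gamma,\delta,v)$. Here $\Gamma$ is admissible, $\delta$ is atomic, and $v$ is a $D$-valued function of $E$ and the locals of $\Gamma$ that depends on at most $K$ locals. Write $(\Gamma,\delta,v)\sqsubseteq(\Gamma',\delta,v')$ if, after an injective renaming of locals, $\Gamma$ is a subsequence of $\Gamma'$ and $v'$ is $v$ with the additional locals ignored. This is a decidable quasi-order.

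**Lemma 5.8** (Well-quasi-ordering). *Every infinite sequence of configurations has an earlier member below a later one.*

*Proof.* Form the table of $v$ by listing the locals on which it depends in context order. There are finitely many possible tables. So we may assume that all members have the same $\delta$, the same number of listed locals and the same table.

Encode each context as a word over a finite alphabet. A parameter is recorded as itself. A local is recorded by its type, whether it is a name, and a mark saying whether $v$ depends on it. By Higman's lemma [9], some earlier word is a subsequence of a later one. Both words have the same number of marks, so the embedding sends the $j$th marked local to the $j$th marked local. Since the tables agree, the embedding witnesses $\sqsubseteq$. ∎

*Proof of Proposition 5.5.* Let $W_h$ be the set of configurations $(\Gamma,\delta,v_P)$ for bodies $\Gamma\vdash P:\delta$ of height at most $h$. By thinning and renaming, $W_h$ is upward closed.

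By the other direction of thinning, $W_h$ is the upward closure of those configurations in which $\Gamma$ contains only the free identifiers of $P$. The set $\mathcal T$ bounds the lengths of spines and prefixes, so bodies of height at most $h$ have computably bounded size. Up to renaming, these generating configurations therefore form a computable finite set. Comparing generators decides whether $W_{h+1}=W_h$.

By Lemma 5.8, the ascending chain $W_1\subseteq W_2\subseteq\cdots$ stabilizes. We can thus find an $h$ with $W_{h+1}=W_h$ by search.

We claim that every body $P$ in an admissible context has the same behaviour as a body of height at most $h$, with the same context and type. By induction on height, the claim holds for the children of $P$. Replace them using Lemma 5.7. The result has height at most $h+1$, so the configuration of $P$ lies in $W_{h+1}=W_h$. This proves the claim.

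Finally, let $\pi.P$ be the canonical form of $N$. Apply the claim to $P$, in the context $\Theta$ extended by $\pi$, to obtain $P'$, and put $N'=\pi.P'$. For every $\eta$, the values of $|N|$ and $|N'|$ are definable and agree on all tuples of representatives and bits. By Lemma 5.2 they are related by $\sim$. ∎

### 5.3. The decision procedures

**Theorem 5.9** (Decidability of fourth-order matching). *Matching of order at most four is decidable over every simple signature, uniformly in the signature.*

*Proof.* Choose $n$ so that the tree of every right-hand side $R_j$ has at most $n$ leaves. Compute a height bound for each unknown by Proposition 5.5.

Suppose $\vec N$ is a solution, and let $\vec N'$ be the closed terms supplied by that proposition. Lemma 5.2, applied to the definable function $[\![\lambda\vec X.{\downarrow}|L_j|]\!]$, gives

$$[\![{\downarrow}|L_j[\vec N'/\vec X]|]\!]=[\![{\downarrow}|L_j[\vec N/\vec X]|]\!]=[\![{\downarrow}|R_j|]\!].$$

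By (2), $\vec N'$ is also a solution. It therefore suffices to test the finitely many tuples of closed canonical forms within the bounds, using Theorem 3.1. ∎

**Theorem 5.10** (Decidability of fifth-order equivalence). *Over every flat signature, observational equivalence is decidable at types of order at most five.*

*Proof.* Let $M,N:\tau$ be closed. The argument types of $\tau$ have order at most four. Compute their height bounds with $n=1$.

If $M\not\approx N$, Lemma 3.3 gives a spine $S$ in a name context such that $M\,S$ and $N\,S$ equal different constants. Assign $0$ to every name. Then $|M\,S|$ and $|N\,S|$ have different values in $D$.

Each argument in $S$ is typed in a name context. Replace it by the term in that same context supplied by Proposition 5.5. The new spine is well-typed, and by Lemma 5.2 the two values are unchanged. So it still distinguishes $M$ from $N$.

The new spine has computably bounded size, and unused names can be removed by thinning. Up to renaming there are finitely many such spines, and we test them all. ∎

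## 6. Comparison with related systems

### 6.1. The simply typed λ-calculus

Erasing names changes both problems even at the decidable orders. Consider the system

$$X\,(\lambda b.\,\mathsf{if}(b,\mathsf{tt},\mathsf{tt}))=\mathsf{tt},\qquad X\,(\lambda b.\,\mathsf{tt})=\mathsf{ff}.$$

The first argument lies below the second in the usual monotone model of PCF, so there is no solution. By Proposition 4.4 its translation is an unsolvable fourth-order matching problem. Once name-abstractions and concretions are erased, the term *catch* of Section 1 solves it. Likewise, the terms $T_{\mathsf{tt}}$ and $T_{\mathsf{ff}}$ for this system are equivalent at a fifth-order type, while *catch* separates their erasures.

There is also an obstacle to using the finite tree automata of [5] directly. Add to $\Sigma_0$ the constants

$$\mathit{up}:(\langle\alpha\rangle o)\to o,\qquad\mathit{down}:o\to\langle\alpha\rangle o.$$

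In $\mathit{up}\,(\langle\mathsf a\rangle P)$ the child has one more name available than its parent. In $\mathit{down}\;P\,@\mathsf a$ it has one fewer. A word over these two constants, followed by $c_0$, is therefore the sequence of heads of a closed body exactly when no prefix contains more occurrences of *down* than of *up*. This language is not regular, which is why Section 5.2 retains whole contexts.

### 6.2. Nominal System T

Pitts' Nominal System T [18] and the dependent theory of Pitts, Matthiesen and Derikx [10] provide locally scoped names and do not type concretion by Cheney's restriction. Lemma 4.3 depends on concretion removing later variables from scope, so our proof does not transfer to those systems. We make no claim about them, or about the extensions of [4] by name comparison and recursion.

## 7. Conclusions

Decidability of βη-equality in Cheney's type theory extends to matching up to order four over simple signatures, and to observational equivalence up to order five over flat signatures. Neither bound can be raised, even with one base type, one name type and two constants. The cause is context restriction, which prevents an argument from jumping to its caller's continuations.

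Our decision procedures terminate by a well-quasi-ordering argument, and we have not determined their complexity. It would also be useful to know which relaxations of restriction restore decidability at all orders.
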